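# Projections of the Relative (α, β)-Entropy: A Short Proof of Existence and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relative (α, β)-entropy, or logarithmic super divergence, includes the relative α-entropy and the scaled Rényi divergences. Ghosh and Basu gave conditions under which its forward projection exists and is unique. We give a short and elementary proof of their theorem. It applies for every α > 0 and every real β ≠ α, to any set of densities that is closed in $L_\alpha$, is stable under normalized power means of order β, and has a member at finite divergence. A rescaling turns the problem into the minimization of a single integral, and an inequality in two real variables shows that every rescaled minimizing sequence is Cauchy. One argument thus gives both existence and uniqueness over the whole parameter range. It needs no Apollonius or Pinsker inequality, no weak compactness and no Pythagorean theorem. The same rescaling also gives a short proof of the extended Pythagorean relation.

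**Keywords:** relative entropy; logarithmic super divergence; Rényi divergence; forward projection; power mean

## 1. Introduction

Many procedures in information theory and statistics select the member of a family of distributions that is closest to a given one. For the Kullback–Leibler divergence, Csiszár [1] showed that such a forward projection exists on every convex, variation-closed family at finite divergence. Kumar and Sundaresan ([2], Theorem 8) proved the analogous result for the relative α-entropy.

Ghosh and Basu [3] studied a two-parameter extension, which coincides with the logarithmic super divergence of [4]. For densities $p,q\in L_\alpha(\mu)$, $\alpha>0$ and $\beta\notin\{0,\alpha\}$, it is given by

$$\mathcal{RE}_{\alpha,\beta}(p,q)=\frac{1}{\alpha-\beta}\log\int p^\alpha d\mu-\frac{\alpha}{\beta(\alpha-\beta)}\log\int p^\beta q^{\alpha-\beta}d\mu+\frac1\beta\log\int q^\alpha d\mu. \tag{1}$$

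The two limiting cases are

$$\mathcal{RE}_{\alpha,0}(p,q)=\mathcal{RE}_{\alpha,\alpha}(q,p)=\frac{\int q^\alpha\log(q/p)\,d\mu}{\int q^\alpha d\mu}+\frac1\alpha\log\frac{\int p^\alpha d\mu}{\int q^\alpha d\mu}. \tag{2}$$

Their main result ([3], Theorem 6) concerns $\beta\ne\alpha$ and a set $\mathbb E$ of densities for which $\mathbb E^\beta=\{p^\beta:p\in\mathbb E\}$ is convex and closed. It states that $\mathcal{RE}_{\alpha,\beta}(\cdot,q)$ has a unique minimizer on $\mathbb E$, provided that it is finite somewhere on $\mathbb E$.

The closest related theorem is that of Kumar and Sason ([5], Theorem 1). It treats Rényi divergences of positive order on the generalized convex sets of van Erven and Harremoës [6]. Karthik and Sundaresan [7] showed that the projection problems of [2] and [5] correspond under the escort transformation. The case $\alpha=1$, $\beta=0$ is the reverse information projection on log-convex sets, studied by Csiszár and Matúš [8].

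The existence proofs in [2,3,5] each consist of two separate arguments. When $\beta(\beta-\alpha)>0$, they combine an Apollonius inequality, a Pinsker-type inequality and lower semicontinuity. When $0<\beta<\alpha$, the Apollonius inequality points the wrong way. They then construct an auxiliary set, prove it closed and convex, and use reflexivity and the Banach–Alaoglu theorem. In [3,5], uniqueness is deduced from a Pythagorean theorem, which needs its own proof. The case $\beta=0$ is left in [3] to a limiting argument that is not given.

The contributions of this paper are the following.

1. We prove existence and uniqueness together, by one argument for all $\alpha>0$ and $\beta\neq\alpha$, including $\beta\le0$ (Theorem 1). The tools are Jensen's inequality, Fatou's lemma, the completeness of $L_\alpha(\mu)$ and the compactness of a plane arc.
2. We assume only that $\mathbb E$ is closed, has a member at finite divergence, and is stable under *normalized* power means. The last condition is weaker than convexity of $\mathbb E^\beta$ (Remark 1).
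3. We use the same method to prove the Pythagorean relation and the reverse projection theorem ([3], Theorems 4 and 7). The proof of Theorem 1 does not depend on either.

The individual devices are classical. Fixing the denominator of a homogeneous ratio is standard in fractional programming [9]. Comparing a minimizing sequence with its midpoints is the Hilbert space argument, adapted to divergences in [1]; see [10] for minimizing sequences of general convex integral functionals. Pointwise estimates like Lemma 2 are familiar from proofs of the uniform convexity of $L_p$ [11,12]. Our contribution is to combine them through a normalization that removes $q$ from the objective, so that the two parameter regimes need not be separated.

## 2. The Relative (α, β)-Entropy Measure

### 2.1. Definitions and Conventions

Let $\mu$ be a σ-finite measure. Fix $\alpha>0$ and, until Section 5.2, a real $\beta\ne\alpha$. Write $\|f\|=(\int|f|^\alpha d\mu)^{1/\alpha}$, also when $\alpha<1$. The space $L_\alpha(\mu)$ is complete. If $f_n\to f$ in it, then a subsequence converges a.e., and $\int_A|f_n|^\alpha d\mu\to\int_A|f|^\alpha d\mu$ for every measurable $A$.

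Let $L_\alpha^+$ be the set of non-negative, non-zero members of $L_\alpha(\mu)$, and let $\mathbb S$ be the set of probability densities in $L_\alpha^+$. Formulas (1) and (2) make sense on $L_\alpha^+$. They are unchanged when either argument is multiplied by a positive constant.

We use the usual conventions at zeros. In $\mathcal{RE}_{\alpha,\beta}(p,q)$, the integral involving both arguments is taken over $\{q>0\}$, with $\log0=-\infty$ and $0^\beta=\infty$ for $\beta<0$. There is one *exceptional case*: if $\beta\ge\alpha$ and $p$ does not vanish a.e. on $\{q=0\}$, the divergence is $+\infty$.

For $s\in\mathbb R$ and $t\in[0,\infty]$, put

$$\phi_s(t)=\int_1^tu^{s-1}du=\begin{cases}(t^s-1)/s,&s\ne0,\\ \log t,&s=0.\end{cases}$$

This extended-real function is continuous and strictly increasing in $t$, non-decreasing in $s$, and zero at $t=1$. For $x,y\ge0$ and $0<\tau<1$, the power mean $m_\tau(x,y)$ of order β is defined by

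$$\phi_\beta(m_\tau(x,y))=(1-\tau)\phi_\beta(x)+\tau\phi_\beta(y). \tag{3}$$

It is continuous and homogeneous of degree one in $(x,y)$. We set $m_0(x,y)=x$, $m_1(x,y)=y$ and $m=m_{1/2}$. For $a,b>0$, substitution gives

$$m_\tau(ax,by)=m_\tau(a,b)\,m_\sigma(x,y),\qquad \sigma=\frac{\tau b^\beta}{(1-\tau)a^\beta+\tau b^\beta}. \tag{4}$$

**Definition 1** (β-Convex Set; see [6] for $\beta>0$). *A set $\mathbb E\subset\mathbb S$ is β-convex if, for all $p_0,p_1\in\mathbb E$ and $\tau\in(0,1)$, the function $m_\tau(p_0,p_1)$ is either zero or a positive multiple of a member of $\mathbb E$.*

**Remark 1.** The hypotheses of ([3], Theorem 6) imply that $\mathbb E$ is β-convex and closed in $L_\alpha(\mu)$.

*Convexity.* For $\beta\neq0$, convexity of $\mathbb E^\beta$ says that $m_\tau(p_0,p_1)$ itself belongs to $\mathbb E$. At $\beta=0$, which [3] treats as a limit, the mixtures are geometric means. Allowing a multiple is a real gain. For $\beta\ne1$, the function $m(p_0,p_1)$ lies on one side of $(p_0+p_1)/2$, strictly where $p_0\ne p_1$. It therefore integrates to one only if $p_0=p_1$, so the unnormalized condition admits only singletons. Definition 1 includes, for example, the families $\{p:\sum p^\beta h=0\}$ on a finite alphabet, for $\beta>0$.

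*Closedness.* For $\beta>0$, closedness of $\mathbb E^\beta$ in $L_{\alpha/\beta}(\mu)$ is equivalent to closedness of $\mathbb E$ in $L_\alpha(\mu)$, as one sees by passing to dominated, a.e. convergent subsequences. For $\beta\le0$, no separate topology is specified in [3]. The proof there uses the hypothesis as closedness of $\mathbb E$ in $L_\alpha(\mu)$, and we read it in the same way.

### 2.2. Reduction to a Single Integral

For $q\in L_\alpha^+$, let $Q_\alpha$ be the probability measure with density $q^\alpha/\|q\|^\alpha$. For non-negative $f\in L_\alpha(\mu)$, let $\ell_q(f)\in[0,\infty]$ be the power mean of order β of $f/q$ under $Q_\alpha$:

$$\phi_\beta(\ell_q(f))=\int\phi_\beta(f/q)\,dQ_\alpha. \tag{5}$$

The integral exists because its integrand is bounded on one side by the integrable function $\phi_\alpha(f/q)$. In the exceptional case we put $\ell_q(f)=\infty$ instead. We have $\ell_q(cf)=c\,\ell_q(f)$ for $c>0$, and integrating (3) gives

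$$\phi_\beta\big(\ell_q(m_\tau(f,g))\big)=(1-\tau)\phi_\beta(\ell_q(f))+\tau\phi_\beta(\ell_q(g)). \tag{6}$$

For $f\in L_\alpha^+$, Formulas (1) and (2) now read

$$\mathcal{RE}_{\alpha,\beta}(f,q)=\frac{\alpha}{\alpha-\beta}\log\frac{\|f\|}{\|q\|\,\ell_q(f)}. \tag{7}$$

Power means increase with their order, by Jensen's inequality. Hence $\ell_q(f)\le\|f\|/\|q\|$ if $\beta<\alpha$, and the reverse inequality holds if $\beta>\alpha$. Thus (7) is non-negative, and it is finite exactly when $0<\ell_q(f)<\infty$.

Every function at finite divergence can therefore be rescaled to lie in

$$\mathbb H_q=\{f\in L_\alpha^+:\ell_q(f)=1\}.$$

By (6), the set $\mathbb H_q$ is stable under each $m_\tau$. If $\|q\|=1$, then (7) gives

$$\Phi(f):=\frac{1}{\alpha-\beta}\int f^\alpha d\mu=\frac{\exp\{(\alpha-\beta)\mathcal{RE}_{\alpha,\beta}(f,q)\}}{\alpha-\beta},\qquad f\in\mathbb H_q. \tag{8}$$

The right side is strictly increasing in the divergence for either sign of $\alpha-\beta$. So, within $\mathbb H_q$, minimizing the divergence is the same as minimizing $\Phi$.

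## 3. Geometry of the Rescaled Problem

### 3.1. Semicontinuity

**Lemma 1.** *Let $\|q\|=1$. If $f_n\in\mathbb H_q$ and $f_n\to f\neq0$ in $L_\alpha(\mu)$, then $\mathcal{RE}_{\alpha,\beta}(f,q)\le\lim_n\mathcal{RE}_{\alpha,\beta}(f_n,q)$.*

**Proof.** By (7), the limit equals $\frac{\alpha}{\alpha-\beta}\log\|f\|$. Since $\log$ and $\phi_\beta$ have the same sign, it suffices to show that $\phi_\beta(\ell_q(f))/(\alpha-\beta)\ge0$.

We may assume that $f_n\to f$ a.e. No $f_n$ is in the exceptional case, so neither is $f$. The function $(\phi_\alpha-\phi_\beta)/(\alpha-\beta)$ is non-negative, and $\int\phi_\beta(f_n/q)\,dQ_\alpha=0$. Fatou's lemma therefore gives

$$\int\frac{\phi_\alpha(f/q)-\phi_\beta(f/q)}{\alpha-\beta}\,dQ_\alpha\le\lim_n\int\frac{\phi_\alpha(f_n/q)}{\alpha-\beta}\,dQ_\alpha=\int\frac{\phi_\alpha(f/q)}{\alpha-\beta}\,dQ_\alpha.$$

Cancel the finite $\phi_\alpha$ term and use (5). □

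### 3.2. Convexity

For $x,y\ge0$, define the midpoint gap

$$\Delta(x,y)=\frac1{\alpha-\beta}\left[\frac{x^\alpha+y^\alpha}{2}-m(x,y)^\alpha\right].$$

It is continuous, non-negative and homogeneous of degree α. It is positive when $x\ne y$, by the strict inequality between the power means of orders α and β. This includes $x=0<y$, where $m(0,y)$ equals $2^{-1/\beta}y$ for $\beta>0$ and $0$ for $\beta\le0$.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon<\infty$ such that*

$$|x-y|^\alpha\le\varepsilon(x^\alpha+y^\alpha)+C_\varepsilon\Delta(x,y)\qquad\text{for all }x,y\ge0.$$

**Proof.** By homogeneity we may assume $x^\alpha+y^\alpha=1$, so that $|x-y|^\alpha\le1$. On the compact part of this arc where $|x-y|^\alpha\ge\varepsilon$, the function $\Delta$ has a positive minimum $\delta$. Take $C_\varepsilon=1/\delta$. □

## 4. The Forward Projection

**Theorem 1** (Existence and Uniqueness of the Forward Projection). *Let $\alpha>0$, $\beta\in\mathbb R\setminus\{\alpha\}$ and $q\in L_\alpha^+$. Let $\mathbb E\subset\mathbb S$ be β-convex and closed in $L_\alpha(\mu)$, and suppose that*

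$$d=\inf_{p\in\mathbb E}\mathcal{RE}_{\alpha,\beta}(p,q)<\infty.$$

*Then exactly one $p^*\in\mathbb E$ satisfies $\mathcal{RE}_{\alpha,\beta}(p^*,q)=d$.*

**Proof.** Scale $q$ so that $\|q\|=1$, and let $\mathbb K=\{cp:c>0,\ p\in\mathbb E\}\cap\mathbb H_q$. If $f,g\in\mathbb K$, then $m(f,g)\in\mathbb H_q$ by (6), and so $m(f,g)\in\mathbb K$ by (4) and β-convexity.

Take any $p_n\in\mathbb E$ whose divergences from $q$ are finite and tend to $d$. Put $f_n=p_n/\ell_q(p_n)\in\mathbb K$. By (8),

$$\Phi(f_n)\to\inf_{\mathbb K}\Phi\qquad\text{and}\qquad\int f_n^\alpha d\mu\to N:=e^{(\alpha-\beta)d}\in(0,\infty).$$

Since $m(f_j,f_k)\in\mathbb K$, we have, as $j,k\to\infty$,

$$\int\Delta(f_j,f_k)\,d\mu=\frac{\Phi(f_j)+\Phi(f_k)}2-\Phi(m(f_j,f_k))\le\frac{\Phi(f_j)+\Phi(f_k)}2-\inf_{\mathbb K}\Phi\longrightarrow0. \tag{9}$$

Lemma 2 gives $\limsup_{j,k}\int|f_j-f_k|^\alpha d\mu\le2\varepsilon N$ for every $\varepsilon\in(0,1)$. So $(f_n)$ is Cauchy in $L_\alpha(\mu)$. Its limit $f$ satisfies $\int f^\alpha d\mu=N>0$, and $\mathcal{RE}_{\alpha,\beta}(f,q)\le d$ by Lemma 1.

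We now undo the scaling, much as in ([2], Theorem 8). Along an a.e. convergent subsequence, Fatou's lemma gives

$$\liminf_n\frac1{\ell_q(p_n)}=\liminf_n\int f_n\,d\mu\ge\int f\,d\mu>0.$$

Along a further subsequence, therefore, $\ell_q(p_n)\to c<\infty$ and $p_n\to cf$ in $L_\alpha(\mu)$. As $\mathbb E$ is closed, $p^*=cf$ belongs to $\mathbb E$. In particular $c>0$, so $\mathcal{RE}_{\alpha,\beta}(p^*,q)=\mathcal{RE}_{\alpha,\beta}(f,q)\le d$ and $p^*$ is a minimizer.

Finally, let $(p_n)$ alternate between two minimizers. Since $(f_n)$ is Cauchy, the two are proportional. Both integrate to one, so they are equal a.e. □

By Remark 1, this proves ([3], Theorem 6). The choice $\beta=1$ gives ([2], Theorem 8). The choice $\alpha=1$ gives ([5], Theorem 1) for dominated families and orders other than one.

**Remark 2.** The proof shows that every minimizing sequence in $\mathbb E$ has a subsequence converging to $p^*$. Applying this to each of its subsequences, we see that the whole sequence converges to $p^*$ in $L_\alpha(\mu)$.

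## 5. Further Applications of the Rescaling

### 5.1. Extended Pythagorean Relation

The next result is ([3], Theorem 4), with its condition on divergence balls written as an inequality. As in [2,3,6], the proof differentiates along a mixture. On $\mathbb H_q$ the integrand is convex in the mixing weight, so monotone convergence justifies the differentiation.

**Theorem 2** (Pythagorean Property). *Let $\alpha>0$, $\beta\ne\alpha$ and $p_0,p_1,q\in L_\alpha^+$, and put $p_\tau=m_\tau(p_0,p_1)$.*

*(i) Let $p_0$ and $p_1$ have finite divergence from $q$. Then $s\mapsto\mathcal{RE}_{\alpha,\beta}(p_s,q)$ is minimal over $[0,1]$ at $s=0$ if and only if*

$$\mathcal{RE}_{\alpha,\beta}(p_1,q)\ge\mathcal{RE}_{\alpha,\beta}(p_1,p_0)+\mathcal{RE}_{\alpha,\beta}(p_0,q).$$

*(ii) Let $\tau\in(0,1)$, $p_\tau\neq0$ and $\mathcal{RE}_{\alpha,\beta}(p_\tau,q)<\infty$. Then the same function is minimal at $s=\tau$ if and only if*

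$$\mathcal{RE}_{\alpha,\beta}(p_i,q)=\mathcal{RE}_{\alpha,\beta}(p_i,p_\tau)+\mathcal{RE}_{\alpha,\beta}(p_\tau,q),\qquad i=0,1. \tag{10}$$

**Proof of Part (i).** By (4), rescaling $p_0$ and $p_1$ only rescales and reparametrizes the path. So we may assume that $\|q\|=1$ and that the path lies in $\mathbb H_q$. For $f,g\in\mathbb H_q$, Equation (7) gives

$$\mathcal{RE}_{\alpha,\beta}(f,q)-\mathcal{RE}_{\alpha,\beta}(f,g)-\mathcal{RE}_{\alpha,\beta}(g,q)=\frac{\alpha}{\alpha-\beta}\log\ell_g(f). \tag{11}$$

This has the same sign as $A(f,g):=\phi_\beta(\ell_g(f))/(\alpha-\beta)$.

Let $h(s)=m_s(x,y)^\alpha/(\alpha-\beta)$. For $x,y>0$, differentiating (3) yields

$$h'(0+)=\frac{\alpha x^\alpha\phi_\beta(y/x)}{\alpha-\beta},\qquad h''(s)=\alpha\,m_s(x,y)^{\alpha-2\beta}\big(\phi_\beta(y)-\phi_\beta(x)\big)^2\ge0.$$

By continuity in $(x,y)$, the function $h$ is convex on $[0,1]$ for all $x,y\ge0$.

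If $xy=0$ and $0<s<1$, then $m_s(x,y)$ equals $(1-s)^{1/\beta}x+s^{1/\beta}y$ for $\beta>0$, and $0$ for $\beta\le0$. Hence the formula for $h'(0+)$ also holds when $x>0=y$. When $x=0$ we get $h'(0+)=0$, unless $\beta>\alpha$ and $y>0$. In that case $h'(0+)=-\infty$, which matches the exceptional case in the definition of $\ell_{p_0}(p_1)$.

Take $x=p_0$ and $y=p_1$ pointwise. The quotients $(h(s)-h(0))/s$ decrease as $s\downarrow0$, and they are integrable at $s=1$. By monotone convergence,

$$\frac{d}{ds}\Phi(p_s)\Big|_{s=0+}=\alpha\|p_0\|^\alpha A(p_1,p_0).$$

The convex function $s\mapsto\Phi(p_s)$ is minimal at $0$ exactly when this derivative is non-negative. Now apply (8) and (11). □

**Proof of Part (ii).** Suppose first that $p_0$ and $p_1$ have finite divergence from $q$, and normalize as above. Apply Part (i) to the paths from $p_\tau$ to $p_0$ and to $p_1$. Minimality at $\tau$ is then equivalent to $A(p_i,p_\tau)\ge0$ for $i=0,1$. Equation (6), with $p_\tau$ in place of $q$, gives

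$$(1-\tau)A(p_0,p_\tau)+\tau A(p_1,p_\tau)=A(p_\tau,p_\tau)=0.$$

So both terms are non-negative exactly when both vanish. By (11), this is (10).

Otherwise, say $\mathcal{RE}_{\alpha,\beta}(p_1,q)=\infty$. Then $\ell_q(p_1)$ is $0$ if $\beta<\alpha$ and $\infty$ if $\beta>\alpha$. But $\phi_\beta(\ell_q(p_1))$ is finite by (6), so $0<\beta<\alpha$ and $\ell_q(p_1)=0$.

In this case both sides of the equivalence fail. The function $(1-\tau)^{1/\beta}p_0$ has the same value of $\ell_q$ as $p_\tau$ and a strictly smaller $\|\cdot\|$. So $p_0$ has smaller divergence than $p_\tau$, by (7). Also $\ell_{p_\tau}(p_1)>0$, so for $i=1$ the right side of (10) is finite while the left side is infinite. □

### 5.2. The Reverse Projection

The identity $\mathcal{RE}_{\alpha,\beta}(p,q)=\mathcal{RE}_{\alpha,\alpha-\beta}(q,p)$ turns reverse projections into forward ones. To cover $\beta=0$, which ([3], Theorem 7) allows, we need the forward projection at the one parameter value excluded so far. This is essentially Csiszár's theorem [1] for escort densities, and the same proof applies.

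**Proposition 1.** *Theorem 1 also holds for $\beta=\alpha$.*

**Proof.** Take $\|q\|=1$, replace $\ell_q(p)$ by $\|p\|$, and put

$$\mathbb K=\{p/\|p\|:p\in\mathbb E,\ \mathcal{RE}_{\alpha,\alpha}(p,q)<\infty\},\qquad\Phi(f)=\int f^\alpha\log(f/q)\,d\mu,$$

$$\Delta(x,y)=\tfrac12(x^\alpha\log x+y^\alpha\log y)-m(x,y)^\alpha\log m(x,y),$$

with $0\log0=0$. For $\|f\|=1$ we have $\Phi(f)=\mathcal{RE}_{\alpha,\alpha}(f,q)$. The integrand of $\Phi$ is at least $-q^\alpha/\alpha$, so $\Phi$ is bounded below and Fatou's lemma replaces Lemma 1.

Since $m(x,y)^\alpha=(x^\alpha+y^\alpha)/2$, the continuous function $\Delta$ is homogeneous of degree α. It vanishes on the diagonal and is positive off it, by strict convexity of $u\log u$. So Lemma 2 holds for it.

For $f,g\in\mathbb K$ we have $\|m(f,g)\|=1$ and

$$\Phi(m(f,g))+\int\Delta(f,g)\,d\mu=\tfrac12\big(\Phi(f)+\Phi(g)\big)<\infty.$$

Thus $m(f,g)\in\mathbb K$ by (4) and α-convexity, and (9) holds. The rest of the proof is unchanged, with $N=1$. □

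**Corollary 1** (Existence and Uniqueness of the Reverse Projection). *Let $\alpha>0$, $\beta\in\mathbb R$ and $p\in L_\alpha^+$. Let $\mathbb E\subset\mathbb S$ be $(\alpha-\beta)$-convex and closed in $L_\alpha(\mu)$. If $\mathcal{RE}_{\alpha,\beta}(p,\cdot)$ is finite somewhere on $\mathbb E$, then it has exactly one minimizer on $\mathbb E$.*

**Proof.** Apply Theorem 1 or Proposition 1 with $\alpha-\beta$ in place of β. □

## 6. Conclusions

The proofs in [2,3,5] normalize $\int p^\alpha d\mu$ and optimize the mixed integral in (1). We have normalized the mixed integral instead. Power means then preserve the normalization exactly, and the midpoint gap of the objective is the integral of one non-negative homogeneous function of two variables. On a closed β-convex set at finite divergence, existence and uniqueness both follow from the resulting estimate (9), whatever the signs of β and $\alpha-\beta$.
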